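# Sparsity Replaces the Common Prior in Truthful Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst buys the responses for a $k$-sparse linear regression in dimension $d$ from strategic agents who care about privacy. Existing mechanisms compute payments from a prior that all agents share and the analyst knows. We instead let each agent hold her own unknown prior. For almost every feature and both signs, the prior need only give probability $\eta k/d$ to an effect of that sign and of size about $k^{-1/2}$. For Gaussian data, we show that the minimax distance between an optimal report and the true response is
$$\Theta\big(\min\{1,\ \log(1/\eta)\sqrt{k/d}\}\big).$$
For fixed $\eta$, the common prior is therefore dispensable exactly when $k=o(d)$. Payments that are concave in a single reported number, including the Brier payments used so far, cannot beat order $\log^{-3/2}(d/k)$. Our payment rule gives a one-round, polynomial-time, jointly differentially private mechanism that is accurate and individually rational and has vanishing budget.

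## 1 Introduction

Zhu et al. [1] study sparse linear regression when features are observable and responses are supplied by self-interested agents. Following [2, 3, 4], they use peer prediction. An agent's report is converted into a posterior mean for the parameter, which is then scored against an estimate built from the other reports.

The conversion needs a prior that is common to all agents and known to the analyst. In sparse regression, this means that everyone agrees on which features are likely to matter. If they do not, an agent's optimal report mixes her response with her opinion. The analyst meets her only after she has seen her data, and so has no evident way to separate the two. This suggests the following question:

*How truthful can the reports be made when every agent has her own private opinion about the sparse parameter?*

We answer it up to constants, and find that high dimension helps. We ask for the response once per feature, and score each answer only if that feature turns out to matter. The score is designed so that the agent's opinion pushes each answer in a direction determined by the sign of her own feature value. These signs are random, so the pushes cancel.

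Our results are as follows.

1. Optimal reports lie within order $\log(1/\eta)\sqrt{k/d}$ of the truth, even for an agent who is 99% sure of a wrong parameter.
2. No mechanism does better, whatever its message space. In particular, a dense model has constant distortion in every dimension.
3. Concave payments for a scalar report have distortion at least of order $\log^{-3/2}(d/k)$.
4. The five asymptotic guarantees of [1] hold in our model without a common prior, for privacy costs of order $\varepsilon^q$ with any $q>1$. In addition, for almost all agents, *every* best response is nearly truthful.

Related work is discussed in Appendix A, and proofs are in Appendices C–E.

## 2 Preliminaries

**Notations.** We write $\varphi$ for the standard normal density, $\operatorname{clip}_B$ for projection onto $[-B,B]$, and $\mu[f]=\int f\,d\mu$. Put $\gamma=k^{-1/2}$. Constants $c,C>0$ depend only on the constant $\kappa$ below and may change between lines.

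### 2.1 Problem Setting

Let $\Theta=\{\theta\in\mathbb R^d:\|\theta\|_0\le k,\ \|\theta\|_2\le1\}$. There are $n$ agents, with $n$ even. Agent $i$ knows her record $(x_i,y_i)$, and the analyst sees only $x_i$.

**Assumption 1.** The records are i.i.d., with $x\sim N(0,\Sigma)$ and $y=\langle x,\theta^*\rangle+\zeta$. Here $\theta^*\in\Theta$, and $\zeta\sim N(0,1)$ is independent of $x$. The matrix $\Sigma$ is known and satisfies $\kappa I_d\preceq\Sigma\preceq I_d$.

**Definition 1.** For $0<\eta\le1/4$, let $\mathcal P_\eta$ be the set of priors $p$ on $\Theta$ such that, for all but at most $\sqrt d$ indices $j$,
$$p(\theta_j\in[\gamma/2,2\gamma])\ge\eta k/d\quad\text{and}\quad p(-\theta_j\in[\gamma/2,2\gamma])\ge\eta k/d .$$

**Assumption 2.** Agent $i$ has a prior $p_i\in\mathcal P_\eta$, fixed before her record is drawn, which she updates by Bayes' rule. The analyst knows only $\eta$.

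Only one-dimensional marginals are restricted. Let $U$ be uniform on the vectors with exactly $k$ nonzero entries, each equal to $\pm\gamma$. Then $(1-2\eta)p'+2\eta U\in\mathcal P_\eta$ for every prior $p'$. Some doubt is necessary, because an agent who is certain of the parameter has a posterior that does not depend on her response.

### 2.2 Differential Privacy

A mechanism is $(\varepsilon,\delta)$-jointly differentially private (JDP) if, for each $i$, the estimate together with everything sent to the other agents is $(\varepsilon,\delta)$-differentially private in agent $i$'s features and report. We take $\varepsilon\le1$ and $\delta\le1/e$.

### 2.3 Utility of Agents

An agent's utility is her payment $\pi_i$ minus her privacy cost.

**Assumption 3.** The privacy cost lies in $[0,c_i(1+\delta)\varepsilon^q]$ and may depend arbitrarily on the report. The triples $(x_i,y_i,c_i)$ are i.i.d. The law of $c_i$ given $(x_i,y_i)$ does not depend on $\theta^*$, and $\mathbb P(c_i>\tau\mid x_i,y_i)\le e^{-\lambda\tau}$ for all $\tau>0$.

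The exponent is $q=3$ in [1] and $q=2$ in [3].

### 2.4 Truthful Mechanism Properties

As in [1], we seek an accurate estimate, non-negative utilities, a small budget, and an approximate equilibrium in which agents with $c_i$ below a threshold are truthful. Each agent evaluates deviations under her own posterior.

When privacy costs are $o(1/n)$, even a flat payment gives an $o(1/n)$-approximate equilibrium. We therefore also measure truthfulness in a way that does not depend on the scale of payments.

**Definition 2.** An *elicitation rule* consists of a message space, a payment, and a decoded response $\hat y$. The last two are functions of $x$, the message and the true parameter. The rule may use coins that are drawn given $x$ and shown to the agent. We assume that messages maximizing the posterior expected payment exist and can be selected measurably.

The *distortion* of the rule is the supremum, over $p\in\mathcal P_\eta$ and $\theta^*\in\Theta$, of the median of
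$$\sup\{|\hat y-y|:\text{ the message is optimal}\},$$
where the record is drawn under $\theta^*$. Let $\mathfrak D(k,d,\eta)$ be the infimum of the distortion over all rules.

A payment computed from peers induces such a rule, by taking its expectation given the parameter. Lower bounds on $\mathfrak D$ therefore apply with any number of peers.

## 3 Main Results

### 3.1 Private Estimator

The payment rule needs a reference estimate that is accurate in every coordinate. Standard private selection [15, 16] provides one.

**Algorithm 1** (input: $n/2$ pairs $(x_i,\hat y_i)$). Let $B=C\log n$ and $\varepsilon_0=\varepsilon/(4\sqrt{k\log(1/\delta)})$. Each noise term is a fresh Laplace variable of scale $8B/(n\varepsilon_0)$.

1. Compute $\tilde\theta_j=\frac2n\sum_i\operatorname{clip}_B\big((\Sigma^{-1}x_i)_j\hat y_i\big)$ for every $j$.
2. Repeat $k$ times: among the indices not yet selected, select the one maximizing $|\tilde\theta_j|+\text{noise}$.
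3. Put $\bar\theta_j=\operatorname{clip}_1(\tilde\theta_j+\text{noise})$ on the selected indices and $\bar\theta_j=0$ elsewhere. If $\|\bar\theta\|_2>2$, replace $\bar\theta$ by $0$.

Call a reference $\bar\theta$ *$(r,\omega)$-accurate* if it is always $k$-sparse with $\|\bar\theta\|_\infty\le1$ and $\|\bar\theta\|_2\le2$, and if under every parameter $\theta\in\Theta$ we have $\mathbb P(\|\bar\theta-\theta\|_\infty>\gamma r)\le\omega$.

### 3.2 Payment Rule

Fix a failure probability $\beta\le1/4$ and a report length $1\le m\le d$. For a large constant $C_0$, set
$$\Lambda=\log\frac1{\eta\beta},\qquad H=C_0\Lambda\sqrt k,\qquad T=2H,\qquad M=e^{4\gamma T+1}=e\,(\eta\beta)^{-8C_0}.$$

**Choosing the questions.** We first find features whose signs behave as fair coins. Write $x=x'+x''$ with independent $x'\sim N(0,\Sigma-\kappa I_d)$ and $x''\sim N(0,\kappa I_d)$. The analyst samples $x'$ from its law given $x$. She then places each $j$ independently in a set $J_0$ with probability
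$$\mathbf 1\{1/2\le|x_j|\le1\}\,\min\{1,e^{-2x_jx'_j/\kappa}\}.$$
Let $I$ contain each index independently with probability $m/d$, and put $J=J_0\cap I$.

**The report.** The agent submits $\hat y\in\mathbb R$ and numbers $t_j\in[-T,T]$ for $j\in J$. Let $\psi=\operatorname{clip}_H$. The Huber center $\operatorname{hub}(t)$ is the smallest zero of $s\mapsto\sum_{j\in J}\psi(t_j-s)$, and is $0$ if $J$ is empty.

**The score.** Given a reference $\bar\theta$, put
$$v_j=x_j\bar\theta_j,\qquad u_j=\langle x,\bar\theta\rangle-v_j,\qquad A_j=\{\gamma/4\le|\bar\theta_j|\le4\gamma\}.$$
Define
$$\ell_j(t)=e^{-|u_j|}\frac{\varphi(t-u_j)}{\varphi(t-u_j-v_j)}=\exp\!\big(-v_jt+v_ju_j+v_j^2/2-|u_j|\big),$$
$$S=\big(1-(\hat y-\operatorname{hub}(t))^2\big)_++\frac dm\sum_{j\in J}\mathbf 1_{A_j}\big(M-\ell_j(t_j)\big).\tag{1}$$
For $j\in J_0$ we have $\gamma/8\le|v_j|\le\min\{1,4\gamma\}$ on $A_j$. Hence $\ell_j\le M$ there, and $S\ge0$.

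To see why this works, suppose that $\bar\theta=\theta$. Multiplying by the likelihood shows that the posterior expected loss on question $j$ is proportional to
$$\mathbb E_{\theta\sim p}\big[\mathbf 1_{A_j}e^{-|u_j|}\varphi(y-u_j)\,e^{-x_j\theta_j(t-y)}\big].$$
For a given $y$, the feature $x_j$ appears only in the last exponent. The unconstrained minimizer is thus $y+h_j/x_j$, where $h_j$ depends on the prior but not on $x_j$. Each error has a random sign. The errors are dependent through the other features, and controlling this dependence is the main part of the proof.

**Algorithm 2.**

1. Split the agents into two equal groups. Show each agent her own set $J$ and collect $(\hat y,t)$.
2. Run Algorithm 1 on each group, and publish the average of the two estimates.
3. Pay each agent $\pi_i=a_1+a_2S$, using the other group's estimate as her reference.

Set $\tau=\lambda^{-1}\log n$ and $a_1=2\tau\varepsilon^q$. In the *threshold profile*, an agent with $c_i\le\tau$ submits $\hat y=y$ and the answers $t^*_j$ that minimize her expected losses. The other agents report arbitrarily.

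## 4 Theoretical Results and Implementation

### 4.1 Accuracy and Privacy Analysis

**Theorem 1 (Privacy).** Algorithm 2 is $(\varepsilon,\delta)$-JDP.

**Theorem 2 (Accuracy).** Let $0<\omega<1$, $\Gamma=\log(2d/\omega)$ and
$$r=C\left(\sqrt{\frac{k\Gamma}n}+\frac{k\Gamma\log n\sqrt{\log(1/\delta)}}{n\varepsilon}\right).$$
If $r\le1/4$, both estimates are $(r,\omega)$-accurate under the threshold profile.

### 4.2 Analysis for the Properties of Truthful Mechanism

A report is *$\xi$-optimal* if its posterior expected score is within $\xi$ of the maximum.

**Theorem 3 (Truthfulness).** There is a constant $C_1\ge1$ with the following property. Suppose that, given the parameter, the reference is independent of the agent's record and questions. Suppose also that it is $(r,\omega)$-accurate, with $r\le1/4$ and $\omega\le(\eta\beta/d)^{C_1}$. Then for every $p\in\mathcal P_\eta$ and $\theta^*\in\Theta$ there is an event $\mathcal E$ of probability at least $1-\beta$ such that, for every $\xi\ge0$,
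$$\mathbb E\Big[\mathbf 1_{\mathcal E}\min\big\{1,\sup|\hat y-y|\big\}\Big]\le C\Lambda\Big(\sqrt{k/m}+r+\sqrt k\,(M\xi/\eta)^c\Big).$$
The supremum is over $\xi$-optimal reports. The randomness is that of the agent's record, drawn under $\theta^*$, and of her questions.

*Remark.* The three terms come from the unknown prior, the peers' estimation error, and the privacy cost. No relation between $p$ and $\theta^*$ is required.

**Theorem 4 (Equilibrium, individual rationality and budget).** Under the threshold profile, an agent with $c_i\le\tau$ always has non-negative utility. Her gain from deviating is at most
$$a_1+a_2\min\{1,(y-\operatorname{hub}(t^*))^2\},$$
and each of her best responses is $(a_1/a_2)$-optimal. The expected total payment is at most $n(a_1+a_2(1+kM))$.

### 4.3 Lower Bounds

**Theorem 5.** Every elicitation rule has distortion at least $c\min\{1,\log(1/\eta)\sqrt{k/d}\}$.

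Call a rule *scalar concave* if the message is $\hat y$ itself, ranging over a compact interval, and the payment is a continuous concave function of $\chi(\hat y)$. Here $\chi$ is continuous and strictly increasing, and may depend on $x$ and the coins. The Brier payment of [1], on any compact interval of reports, has this form with $\chi(\hat y)=\mathbb E[\langle x,\theta\rangle\mid x,\hat y]$, whatever nondegenerate prior the analyst uses.

**Theorem 6.** If $d/k\ge C$, every scalar concave rule has distortion at least $c\log^{-3/2}(d/k)$, even for $\eta=1/4$.

*Remark.* For fixed $\eta$, rule (1) reaches a small distortion $\Delta$ once $d/k\ge C\Delta^{-2}$. A scalar concave rule needs $d/k\ge\exp(c\Delta^{-2/3})$.

### 4.4 Formal Statement of Main Result

**Corollary 7.** For all $1\le k\le d$ and $0<\eta\le1/4$,
$$c\min\{1,\log(1/\eta)\sqrt{k/d}\}\le\mathfrak D(k,d,\eta)\le C\min\{1,\log(1/\eta)\sqrt{k/d}\}.$$

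**Corollary 8.** Suppose that $d\ge n$ and that $k$, $\log d$ and $1/\eta$ are $n^{o(1)}$. Fix $q>1$, $s\in(1/q,1)$ and $b\in(1,qs)$. Take $\varepsilon=n^{-s}$, $\delta=n^{-2}$, $\beta=1/\log n$, $m=n$ and $a_2=n^{-b}$. Then, uniformly over $\theta^*\in\Theta$ and $p_1,\dots,p_n\in\mathcal P_\eta$:

1. Algorithm 2 is $(n^{-s},n^{-2})$-JDP.
2. In the threshold profile, each agent has $c_i\le\tau$ with probability at least $1-1/n$. She then reports truthfully and can gain only $O(n^{-b})=o(1/n)$ by deviating.
3. The published estimate has mean squared error at most $n^{o(1)}(n^{-1}+n^{2s-2})$.
4. Every agent with $c_i\le\tau$ has non-negative utility.
5. The expected budget is at most $n^{1-b+o(1)}=o(1)$.
6. For each agent, with probability $1-o(1)$, every best response satisfies $|\hat y-y|\le n^{-\Omega(1)}$.

## 5 Conclusions

An agent's opinion is formed independently of her features, whereas her evidence points along them. In a sparse model this separates opinion from evidence up to an error of order $\log(1/\eta)\sqrt{k/d}$, and no better. The separation is compatible with joint privacy and a vanishing budget, but concave scoring of a single number cannot attain it.

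## A Related Work

The mechanisms of [1–5] build on peer prediction [6] and use a known common prior. Bayesian truth serum [7] and knowledge-free peer prediction [8] remove the analyst's knowledge of the prior, but the agents still share one.

For private priors, Witkowski and Parkes [9] collect a belief report before the agent sees her signal, which is not possible here. Radanovic and Faltings [10] show that strict truthfulness is impossible for heterogeneous agents with private beliefs. Theorem 5 is a quantitative form of this obstruction, in which different types hold the same posterior. Qiu, Carroll and Allen [11] obtain an ex-ante additive approximate equilibrium when priors are drawn from one population and have bounded probability ratios. Our bounds hold for each individual prior and control the reports themselves. Liu and Chen [12] use features to produce reference answers for binary labels. We know of no earlier result in which dimension substitutes for a common prior.

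Several of our tools are borrowed. The two-group architecture and threshold profile come from [1, 3]. The cancellation in $\ell_j$ is the idea behind interaction screening for Ising models [13]. Using a known feature distribution to create sign symmetry follows model-X inference [14]. The aggregator is Huber's [17]. Lemma 10 is a discrete version of the usual variance bound for Gaussian divergences, and the cosine density in Theorem 5 is the classical choice of [18].

## B Limitation

We assume Gaussian data with known covariance and noise level, and features with variance of order one. Zhu et al. consider sub-Gaussian data with an unknown sparse covariance and a different scaling. Item 3 of Corollary 8 has a better exponent than their rate $n^{2s-1}$, but that gain comes from a standard estimator in our model and is not our contribution.

Priors must be independent of the agent's own record. As in [1], the equilibrium is approximate and other equilibria are not excluded. When $m\ll d$, the score pays rare large prizes, whereas for $m=d$ it is at most $1+kM$. We do not claim that the exponent in Theorem 6 is tight.

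## C Supporting Lemmas

Let $\sigma_l$ change the sign of $x_l$ if $l\in J_0$, leaving $J_0$, $\zeta$ and the other features unchanged.

**Lemma 9.** Each $\sigma_l$ preserves the law of $(x,J_0,\zeta)$. There is $\rho=\rho(\kappa)>0$ with $\mathbb P(|J_0|<\rho d)\le2e^{-cd}$.

**Lemma 10.** Let $f_j$ be bounded functions of $(x,J_0,\zeta)$ with $f_j\circ\sigma_j=-f_j$. For every fixed set $I$,
$$\mathbb E\Big(\sum_{j\in I}f_j\Big)^2\le\frac14\sum_{j,l\in I}\mathbb E(f_j-f_j\circ\sigma_l)^2 .$$

**Lemma 11.** Let $\mu$ be a finite measure. Let $v$ be bounded, satisfy $|v|\ge b>0$, and take both signs with positive measure. For a bounded positive weight $w$, let $\Delta_w$ minimize $\mu[we^{-v\Delta}]$ over $\Delta\in[-H,H]$. Let $\nu_w^\pm$ be the probability measure proportional to $v_\pm we^{-v\Delta_w}\mu$, where $v_\pm=\max\{\pm v,0\}$. Then
$$|\Delta_w-\Delta_{w'}|\le\frac1{2b}\sum_\pm(\nu_w^\pm+\nu_{w'}^\pm)\big[\,|\log(w/w')|\,\big].$$

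**Lemma 12.** Let $y$ be normal with variance $1$, and let $F(a,y)=\mathbb P(\hat y\ge a\mid y)$. If $F(a,\cdot)$ is $Q$-Lipschitz for almost every $a$, then $\mathbb P(|\hat y-y|<\Delta)\le2\Delta(Q+1)$.

## D Proofs of Supporting Lemmas

**Proof of Lemma 9.** Given $x'$, the pairs $(x_l,\mathbf 1\{l\in J_0\})$ are independent. Let $\phi_l$ be the density of $N(x'_l,\kappa)$. On the event $l\in J_0$, the coordinate $x_l$ has sub-probability density
$$\mathbf 1\{1/2\le|u|\le1\}\min\{\phi_l(u),\phi_l(-u)\}.$$
This is even in $u$, which proves invariance.

Except with probability $e^{-d/2}$ we have $\|x'\|_2\le2\sqrt d$, and then at least $d/2$ coordinates satisfy $|x'_l|\le3$. Each of these enters $J_0$ independently with probability at least a constant, which we call $4\rho$. A Chernoff bound finishes the proof. ∎

**Proof of Lemma 10.** The maps $\sigma_l$ are commuting, measure-preserving involutions. Expanding the product and using oddness gives
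$$\mathbb E[(f_j-f_j\circ\sigma_l)(f_l-f_l\circ\sigma_j)]=4\,\mathbb E[f_jf_l]$$
for all $j,l$. Sum over $j,l\in I$ and use $ab\le(a^2+b^2)/2$. ∎

**Proof of Lemma 11.** Write $\Delta=\Delta_w$ and $\Delta'=\Delta_{w'}$, and assume $s=\Delta-\Delta'>0$. Put $P(w,\Delta)=\mu[v_+we^{-v\Delta}]$ and $N(w,\Delta)=\mu[v_-we^{-v\Delta}]$. The objective has derivative $N-P$. Since $\Delta>-H$ and $\Delta'<H$, optimality gives $N(w,\Delta)\le P(w,\Delta)$ and $P(w',\Delta')\le N(w',\Delta')$. Hence
$$P(w',\Delta)N(w,\Delta')\le e^{-2bs}P(w',\Delta')N(w,\Delta)\le e^{-2bs}N(w',\Delta')P(w,\Delta).$$
This says that $\nu_w^+[w'/w]\cdot\nu_{w'}^-[w/w']\le e^{-2bs}$. Take logarithms and apply Jensen's inequality. ∎

**Proof of Lemma 12.** Let $\phi$ be the density of $y$. The probability is at most
$$\int\phi(y)\big[F(y-\Delta,y)-F(y+\Delta,y)\big]dy=\int\big[\phi(a+\Delta)F(a,a+\Delta)-\phi(a-\Delta)F(a,a-\Delta)\big]da .$$
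The right side is at most $2\Delta Q+2\Delta\|\phi'\|_1$, and $\|\phi'\|_1<1$. ∎

## E Omitted Proofs

**Proof of Theorem 1.** Each $\tilde\theta_j$ has sensitivity $4B/n$, so each of the $k$ noisy selections and $k$ noisy releases is $\varepsilon_0$-private. By advanced composition [19, Theorem 3.20], together they are $(\varepsilon',\delta)$-private with
$$\varepsilon'=\sqrt{4k\log(1/\delta)}\,\varepsilon_0+2k\varepsilon_0(e^{\varepsilon_0}-1)\le\varepsilon.$$
The groups are disjoint, so the pair of estimates is $(\varepsilon,\delta)$-private. Everything sent to agents other than $i$ is a function of this pair, their own inputs, and independent coins. ∎

**Proof of Theorem 2.** The variable $(\Sigma^{-1}x)_jy$ has mean $\theta_j^*$ and sub-exponential norm at most $C$. Clipping changes its mean by at most $1/n$. With probability $1-\omega$, all of the following hold:

- By Bernstein's inequality, each average computed from the true responses is within $C(\sqrt{\Gamma/n}+\Gamma/n)$ of $\theta_j^*$.
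- At most $C\Gamma$ agents have $c_i>\tau$, since each does so independently with probability at most $1/n$. Each of them moves an average by at most $4B/n$.
- Every Laplace variable has absolute value at most $CB\Gamma/(n\varepsilon_0)$.

Thus $\|\tilde\theta-\theta^*\|_\infty$ and all noise terms are at most $e_0:=\gamma r/4$. A selected coordinate has error at most $2e_0$. If an index $j$ in the support is not selected, some selected $l$ has $\theta_l^*=0$. Then $|\tilde\theta_j|\le|\tilde\theta_l|+2e_0\le3e_0$, so $|\theta_j^*|\le4e_0$. Finally $\|\bar\theta\|_2\le1+\sqrt2\,r\le2$, so the estimate is not reset. ∎

**Proof of Theorem 3.** We may assume $m\ge C\Lambda$ and $\xi':=256M\xi/\eta<1$, since otherwise the bound is trivial.

*Setup.* Let $\mu$ be the agent's joint belief about $(\theta,\bar\theta)$ before she sees her record. The symbol $\mathbb E$ always refers to her record and questions. Put
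$$z=\langle x,\theta\rangle,\qquad\bar z=\langle x,\bar\theta\rangle,\qquad R=1+y^2+z^2+\bar z^2 .$$
For $j\in J_0$, her posterior expected loss is $L_j(t)/Z$, where $Z=\mu[e^{-(y-z)^2/2}]\le1$ and
$$L_j(t)=\mu[\mathbf 1_{A_j}g_je^{-v_jt}],\qquad g_j=\exp\!\big(-\tfrac12(y-z)^2+v_ju_j+\tfrac12v_j^2-|u_j|\big).$$
Since $|v_j|\le1$, we have $e^{-3R}\le g_j\le2$. Let $t_j^*$ minimize $L_j$ on $[-T,T]$.

Let $G$ be the set of indices satisfying both inequalities of Definition 1. For $j\in G$, split $A_j$ into $A_j^\pm$ by the sign of $\bar\theta_j$. Accuracy of the reference gives $\mu(A_j^\pm)\ge\eta k/(2d)$. Put
$$\mu_j^\pm=\mu(\cdot\mid A_j^\pm),\qquad K_j=\max_\pm\mu_j^\pm[R].$$
The measures $\mu_j^\pm$ do not depend on the record. For fixed $(\theta,\bar\theta)$, the variables $y,z,\bar z$ are centered Gaussians of variance at most $4$. So $\mathbb Ee^{cR}\le2$, and Jensen's inequality gives
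$$\mathbb Ee^{cK_j}\le4.\tag{2}$$
For $j\in J_0\cap G$ and $|t|\le T$, Jensen's inequality also gives
$$L_j(t)\ge\frac{\eta k}{2d}e^{-3K_j+\gamma|t|/8},\qquad L_j''(t)\ge\frac{\eta}{128Md}e^{-3K_j}.\tag{3}$$
The first bound uses the half of $A_j$ on which $-v_jt\ge0$.

*Step 1: many answers are moderate.* Let $\mathcal E$ be the event that $|y|\le H/4$ and that at least $\rho m/4$ indices $j\in J$ have $|t_j^*|\le H/4$. By Lemma 9, (2) and Markov's inequality, each of the following fails with probability at most $\beta/4$:

- $|y|\le H/4$;
- $|J_0|\ge\rho d$;
- at most $\rho d/8$ indices in $G$ have $K_j>C_2\Lambda$, where $C_2$ does not depend on $C_0$.

Since $\sum_j\mu(A_j)\le k$, at most $\rho d/8$ indices have $\mu(A_j)>8k/(\rho d)$. Also, at most $\sqrt d\le\rho d/4$ indices lie outside $G$. Thus at least $\rho d/2$ indices of $J_0$ avoid all these exceptions. For them, (3) and $L_j(t_j^*)\le L_j(0)\le2\mu(A_j)$ give
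$$\gamma|t_j^*|/8\le3C_2\Lambda+\log\frac{32}{\rho\eta}.$$
We fix $C_0$ so that this implies $|t_j^*|\le H/4$. The set $I$ retains at least $\rho m/4$ of these indices, except with probability $e^{-\rho m/16}\le\beta/4$. Hence $\mathbb P(\mathcal E)\ge1-\beta$. From now on, constants may depend on $C_0$.

*Step 2: symmetrized errors.* For $j\in J_0\cap G$, define
$$W_j=g_je^{-v_jy},\qquad w_j=\exp\Big(-\tfrac12\Big(\zeta+\sum_{l\ne j}x_l(\theta_l^*-\theta_l)\Big)^2-|u_j|\Big).$$
Then $e^{-CR}\le w_j\le1$. Use the notation of Lemma 11 with $\mu$ restricted to $A_j$, $v=v_j$ and $b=\gamma/8$. Put $F_j=\Delta_{W_j}$ and $f_j=\Delta_{w_j}$, and set both to zero if $j\notin J_0\cap G$.

Two facts follow. If $|y|\le H$, strict convexity gives $F_j=\psi(t_j^*-y)$ for $j\in J_0\cap G$. Also $w_j$ does not involve $x_j$, while $\sigma_j$ negates $v_j$, so $f_j\circ\sigma_j=-f_j$.

Let $\nu$ be one of $\nu_{w_j}^\pm$ or, when $|y|\le H$, one of $\nu_{W_j}^\pm$. We regard $\nu$ as zero when these conditions or $j\in J_0\cap G$ fail. Its unnormalized density with respect to $\mu_j^+$ or $\mu_j^-$ is a product of three factors, lying in $[\gamma/8,4\gamma]$, $[1/M,M]$ and $[e^{-CR},2]$. Bounding the normalizer by Jensen's inequality gives
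$$\nu\le e^{C(\Lambda+K_j)}(\mu_j^++\mu_j^-).\tag{4}$$
Suppose that $X\ge0$ satisfies $\mathbb Ee^{cX}\le C$ for each fixed $(\theta,\bar\theta)$. By Jensen's inequality and (4),
$$c\,\nu[X]\le C(\Lambda+K_j)+\log\big((\mu_j^++\mu_j^-)[e^{cX}]\big).$$
Taking expectations and using (2), we obtain
$$\mathbb E\,\nu[X]\le C\Lambda.\tag{5}$$

*Step 3: the symmetrized errors cancel.* Put $b_l=|\theta_l|+|\bar\theta_l|+|\theta_l^*|$, so that $\sum_lb_l^2\le16$. For $l\ne j$, the map $\sigma_l$ leaves $v_j$ unchanged. It changes both $u_j$ and the quantity squared in $w_j$ by at most $2b_l$. Hence
$$|\log(w_j\circ\sigma_l)-\log w_j|\le Cb_l\sqrt R.$$
By symmetry, the same bound holds with $R\circ\sigma_l$ in place of $R$. Lemma 11 now gives
$$|f_j-f_j\circ\sigma_l|\le C\sqrt k\,(B_{jl}+B_{jl}\circ\sigma_l),\qquad B_{jl}=\sum_\pm\nu_{w_j}^\pm[b_l\sqrt R].$$
By Cauchy–Schwarz, $\sum_lB_{jl}^2\le32\sum_\pm\nu_{w_j}^\pm[R]$. Using Lemma 9 and (5), and bounding the term $l=j$ by $4H^2$, we get
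$$\sum_l\mathbb E(f_j-f_j\circ\sigma_l)^2\le Ck\Lambda+4H^2\le CH^2.$$
The set $I$ is independent of the $f_j$, and $\mathbb E|I|=m$. So Lemma 10 yields
$$\mathbb E\Big|\frac1m\sum_{j\in J}f_j\Big|\le\frac{CH}{\sqrt m}.\tag{6}$$

*Step 4: the cost of symmetrizing.* With $s_j=x_j(\theta_j-\theta_j^*)$, direct expansion gives
$$D_j:=\log(W_j/w_j)=(s_j-v_j)\Big(y-z+\frac{s_j+v_j}2\Big)+v_j(\bar z-z).$$
Let $\mathcal A=\{\|\bar\theta-\theta\|_\infty\le\gamma r\}$. On $\mathcal A$ we have $|s_j-v_j|\le\gamma r+|\theta_j^*|$, and $\bar z-z$ has variance at most $2r^2$. Thus on $A_j$,
$$|D_j|\le C(\gamma r+|\theta_j^*|)X+CR\,\mathbf 1_{\mathcal A^c},\qquad X=\sqrt R+\mathbf 1_{\mathcal A}|\bar z-z|/r,$$
with the convention $0/0=0$. Inequality (5) applies to $X$.

For the second term, (2) shows that $K_j\le C\log d$ except with probability $4/d$. On the exceptional event we use $|F_j-f_j|\le2H$. Off it, (4) and $\mu_j^\pm(\mathcal A^c)\le2\omega d/\eta$ give
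$$\mathbb E\big[\mathbf 1\{K_j\le C\log d\}\,\nu[R\mathbf 1_{\mathcal A^c}]\big]\le(de^\Lambda)^C\omega\le1/d,$$
provided $C_1$ is large enough. By Lemma 11,
$$\mathbb E\big[\mathbf 1\{|y|\le H\}\,|F_j-f_j|\big]\le C\Lambda\big(r+\sqrt k\,|\theta_j^*|+\sqrt k/d\big).$$
Since $\|\theta^*\|_1\le\sqrt k$, the average of the right side over $j\in[d]$ is at most $C\Lambda(r+k/d)$.

Define $\Psi^*(s)=\frac1m\sum_{j\in J}\psi(t_j^*-s)$. Indices outside $G$ contribute at most $H/\sqrt d$ in expectation. Combining this with (6) and $k/d\le\sqrt{k/m}$ gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}|\Psi^*(y)|\big]\le C\Lambda\big(\sqrt{k/m}+r\big).\tag{7}$$

*Step 5: nearly optimal reports.* The report $(\operatorname{hub}(t^*),t^*)$ maximizes the posterior expectation of every term of (1) at once. So a $\xi$-optimal report $(\hat y,t)$ satisfies
$$|\hat y-\operatorname{hub}(t)|\le\sqrt\xi,\qquad\frac dm\sum_{j\in J}\big(L_j(t_j)-L_j(t_j^*)\big)\le\xi.$$
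By the curvature bound in (3),
$$\frac1m\sum_{j\in J\cap G}e^{-3K_j}(t_j-t_j^*)^2\le\xi'.$$
Let $\Psi(s)=\frac1m\sum_{j\in J}\psi(t_j-s)$ and $K=\frac16\log(1/\xi')$, with $K=\infty$ if $\xi=0$. Apply Cauchy–Schwarz to the indices with $K_j\le K$. For all $s$,
$$|\Psi(s)-\Psi^*(s)|\le V:=(\xi')^{1/4}\sqrt{|J|/m}+\frac{2H}m\#\{j\in J:\ j\notin G\text{ or }K_j>K\}.$$
The variable $V$ does not depend on the report, and (2) gives
$$\mathbb EV\le CH\big(d^{-1/2}+(\xi')^c\big).\tag{8}$$

*Step 6: conclusion.* On $\mathcal E$, at least $\rho m/4$ indices of $J$ have $|t_j^*-y|\le H/2$. Since $H\ge2$, the nonincreasing function $\Psi^*$ decreases at rate at least $\rho/4$ on $[y-1,y+1]$. Also $\Psi(\operatorname{hub}(t))=0$, so $|\Psi^*(\operatorname{hub}(t))|\le V$. Therefore, on $\mathcal E$, every $\xi$-optimal report satisfies
$$\min\{1,|\hat y-y|\}\le\sqrt\xi+\frac4\rho\big(|\Psi^*(y)|+V\big).$$
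Taking expectations and using (7) and (8) proves the theorem. ∎

**Proof of Theorem 4.** If $c_i\le\tau$, the privacy cost lies in $[0,a_1]$. Since $S\ge0$, the utility is non-negative. The expected score of $(y,t^*)$ falls short of the maximum by $\min\{1,(y-\operatorname{hub}(t^*))^2\}$, and a change of report saves at most $a_1$ in privacy cost. This bounds the gain. The same comparison shows that a best response is $(a_1/a_2)$-optimal.

At most $k$ of the events $A_j$ occur. Each $j$ lies in $I$ with probability $m/d$, independently of the reference. Hence the expected score is at most $1+kM$. ∎

**Proof of Theorem 5.** Fix any $\theta^*$, and let $B=\frac{\sqrt k}4\log\frac1{2\eta}$. For $h\in[-B,B]^d$, define $p_h\propto e^{\langle h,\theta\rangle}U$.

We first check that $p_h\in\mathcal P_\eta$. The probabilities of the $2d$ events $\{\theta_j=\pm\gamma\}$ sum to $k$. Any two of these events are matched by a signed permutation affecting at most two coordinates, which changes $\langle h,\theta\rangle$ by at most $4\gamma B$. So each has probability at least $e^{-4\gamma B}k/(2d)=\eta k/d$.

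Draw the $h_j$ independently, with density $B^{-1}\cos^2(\pi u/2B)$ on $[-B,B]$. This density has Fisher information $\pi^2/B^2$. The agent's posterior is proportional to
$$\exp\!\big(\langle h+yx,\theta\rangle-\langle x,\theta\rangle^2/2\big)\,U.$$
Given $x$ and the coins, we may therefore select an optimal message that depends only on $h+yx$. If $f$ is the density of $h$, the total variation distance between $h+yx$ and $h+y'x$ is at most
$$\frac{|y-y'|}2\int|\langle x,\nabla f\rangle|\le\frac{\pi\|x\|_2}{2B}\,|y-y'|.$$
Apply Lemma 12 conditionally on $x$ and the coins, and use $\mathbb E\|x\|_2\le\sqrt d$. This gives
$$\mathbb P(|\hat y-y|<\Delta)\le2\Delta\big(1+\pi\sqrt d/(2B)\big).$$
Since $B\ge\frac{\sqrt k}8\log(1/\eta)$, the right side is at most $1/4$ for $\Delta=c\min\{1,\log(1/\eta)\sqrt{k/d}\}$. The same bound then holds for some fixed $h$, and for that prior the median error is at least $\Delta$. ∎

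**Proof of Theorem 6.** We use standard facts about positive stable laws [20, 21]. For $0<\alpha<1$, let $W$ have Laplace transform $\mathbb Ee^{-sW}=e^{-s^\alpha}$. For independent copies and $c_i\ge0$, the sum $\sum_ic_iW_i$ is distributed as $(\sum_ic_i^\alpha)^{1/\alpha}W$. The variable $\log(W_1/W_2)$ has density
$$\frac{\sin\pi\alpha}{2\pi(\cosh\alpha u+\cos\pi\alpha)}\le\frac1{\pi^2(1-\alpha)}.\tag{9}$$

Cover $[d]$ by $N=\lceil d/k\rceil$ sets of size $k$. Let $\mathcal V$ consist of the $2N$ vectors equal to $\pm\gamma$ times the indicator of one of these sets. Choose $\alpha$ with $1-\alpha=1/(4\log2N)$, and let $p(\theta)\propto W_\theta$ on $\mathcal V$, with independent stable weights.

We claim that $p\in\mathcal P_{1/4}$ with probability $1-o(1)$ as $N\to\infty$. Taking $s=(5/4)^{1/(1-\alpha)}=(2N)^{4\log(5/4)}$ gives
$$\mathbb P(W<3/4)\le e^{3s/4-s^\alpha}=e^{-s/20}.$$
So with probability $1-o(1)$, all weights are at least $3/4$. Their sum is distributed as $2Ne^{1/(4\alpha)}W$, and $W\to1$ in probability as $\alpha\to1$. The sum is therefore at most $2.6N$ with probability $1-o(1)$. Every atom then has mass at least $0.28/N\ge k/(4d)$, which proves the claim.

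Now fix $\theta^*$, $x$ and the coins, and let $\hat y$ be the largest optimal report. By concavity, for $a$ in the interior of the report interval,
$$\hat y\ge a\iff\sum_{\theta\in\mathcal V}W_\theta\,c_\theta\,e^{y\langle x,\theta\rangle}\ge0.$$
Here $c_\theta$ is $e^{-\langle x,\theta\rangle^2/2}$ times the left derivative of the payment at $\chi(a)$. It depends on neither $y$ nor the weights.

If the $c_\theta$ do not take both signs, or if $a$ lies outside the interval, then $\mathbb P(\hat y\ge a\mid y)$ is constant in $y$. Otherwise it equals
$$\mathbb P\big(\log(W_1/W_2)\ge G_-(y)-G_+(y)\big),\qquad G_\pm(y)=\frac1\alpha\log\sum_\theta(c_\theta)_\pm^\alpha e^{\alpha y\langle x,\theta\rangle}.$$
Both $G_\pm$ are Lipschitz with constant $\max_{\theta\in\mathcal V}|\langle x,\theta\rangle|$, whose mean over $x$ is at most $\sqrt{2\log2N}$. By (9) and Lemma 12,
$$\mathbb P(|\hat y-y|<\Delta)\le C\Delta\log^{3/2}(2N).$$
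This is at most $1/4$ for $\Delta=c\log^{-3/2}(d/k)$. Conditionally on $p\in\mathcal P_{1/4}$, the probability is still below $1/2$. So some prior in $\mathcal P_{1/4}\subseteq\mathcal P_\eta$ has median error at least $\Delta$. ∎

**Proof of Corollary 7.** The lower bound is Theorem 5. For the upper bound, apply Theorem 3 with $\bar\theta=\theta$, $m=d$, $\beta=1/4$ and $r=\omega=\xi=0$. Then $\Lambda\le2\log(1/\eta)$. By Markov's inequality, with probability more than $1/2$,
$$\min\{1,\sup|\hat y-y|\}\le C\log(1/\eta)\sqrt{k/d}.$$
If the right side is below $1$, this bounds the distortion. Otherwise, the rule that always decodes $\hat y=0$ has distortion below $1$. ∎

**Proof of Corollary 8.** Take $\omega=(\eta\beta/d)^{C_1}\le1/n$. Then $\Gamma$, $\Lambda$ and $M$ are $n^{o(1)}$, and Theorem 2 gives $r^2\le n^{o(1)}(n^{-1}+n^{2s-2})=o(1)$. The mean squared error is at most $2r^2+9\omega$. Items 1–5 now follow from Theorems 1, 2 and 4.

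By Theorem 4, the best responses of an agent with $c_i\le\tau$ are $\xi$-optimal with $\xi=n^{b-qs+o(1)}$. The bound in Theorem 3 is therefore $n^{-\Omega(1)}$, and Markov's inequality gives item 6. ∎
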